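\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}

\title{Sampling Sparse Deviations:\\ A Short Proof of the Sparse-Gen Recovery Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal that differs from the output of a generative model by a nearly sparse vector can be recovered from few Gaussian measurements. Dhar, Grover and Ermon proved this, with an $\ell_2/\ell_1$ error bound that holds for all signals at once. Their proof uses a null space property, a decomposition into sorted blocks, and three imported results on random matrices. We give a shorter proof. We replace the modeling error by a sparse random vector with the same mean, following Maurey, and obtain the error bound from Jensen's inequality. Everything required of the measurement matrix then comes from one union bound and a telescoping sum, with the chi-squared tail bound as the only outside probabilistic estimate. The theorem is recovered in full, for the same decoder and with a smaller constant in front of the modeling error.
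\end{abstract}

\section{Introduction}

In applications such as medical imaging, every measurement takes time or money. Compressed sensing asks how few linear measurements suffice to determine a signal $x\in\R^n$ with known structure. The classical structure is sparsity, for which about $l\log(n/l)$ random measurements handle vectors with $l$ significant entries \citep{candes2006,donoho2006}. \citet{bora2017} assumed instead that $x$ is near the range of an $L$-Lipschitz generator $G$, defined on a ball of radius $r$ in $\R^k$. They showed that about $k\log(Lr/\delta)$ measurements suffice, at the price of an additive error of order $\delta$.

The Sparse-Gen model of \citet{dhar2018} combines the two assumptions: a signal is an output of $G$ plus an $l$-sparse deviation. Their main theorem says that the two measurement costs add. With that many measurements, every $x\in\R^n$ is recovered with $\ell_2$ error of order $l^{-1/2}$ times its $\ell_1$ distance from the model, plus the noise level and $\delta$.

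The work lies in gaining the factor $l^{-1/2}$ for all signals simultaneously. The original proof first reduces recovery to a null space property on a tube around the kernel of the measurement matrix. It verifies this property by sorting the coordinates of a residual into blocks, tracking the generator terms on and off the leading blocks, and applying the restricted isometry property (RIP) to the other blocks. Its probabilistic part imports the Gaussian RIP, oblivious subspace embeddings, and a chaining lemma of \citet{bora2017}.

We obtain the factor $l^{-1/2}$ as the standard error of an average of $2l$ independent samples. This removes the null space property and the block decomposition, and replaces the RIP hypothesis by a bound on the column norms. The three imported results give way to a single event, whose probability we estimate directly. The sampling device is Maurey's, and its use for restricted eigenvalues in ordinary sparse recovery is due to \citet{oliveira2013} and \citet{lecue2017}. Our contribution is to apply it to the modeling error alone, leaving the generator terms fixed, and to organize the whole proof around that step.

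\section{Preliminaries}

We observe $y=Ax+\epsilon$, where $A\in\R^{m\times n}$ and $\|\epsilon\|_2\le\epsilon_{\max}$. We call $A$ \emph{Gaussian} if its entries are i.i.d.\ $\mathcal N(0,1/m)$. The standard basis of $\R^n$ is $e_1,\dots,e_n$, and $B^k(r)$ is the closed Euclidean ball of radius $r$ about the origin of $\R^k$. Sums and differences of sets are taken elementwise, and logarithms are natural.

\medskip\noindent\textbf{Sparsity.} Let $S_s$ be the set of vectors in $\R^n$ with at most $s$ nonzero entries. The sparsity level $l$ is an integer with $1\le l\le n$.

\medskip\noindent\textbf{Generative models with sparse deviations.} Let $S_G\subseteq\R^n$ be the range of the generator $G$. The Sparse-Gen model and the modeling error of a signal $x$ are
\[
S_{l,G}=S_G+S_l,\qquad \sigma_{l,G}(x)=\inf_{u\in S_{l,G}}\|x-u\|_1 .
\]

\subsection{Recovery algorithm}

We analyze the decoder constructed by \citet[proof of Lemma 3]{dhar2018}. Among the signals consistent with the measurements, it returns one closest to the model:
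\begin{equation}\label{eq:decoder}
\Delta(y)\in\argmin_{x'\,:\,\|Ax'-y\|_2\le\epsilon_{\max}}\sigma_{l,G}(x').
\end{equation}
Ties are broken arbitrarily, and $\Delta(y)=0$ if no signal is feasible. Appendix~\ref{app:exist} checks that the minimum is attained. As in the original theorem, no claim is made about the cost of computing $\Delta$.

We use the set-restricted eigenvalue condition of \citet{bora2017}.

\begin{definition}
For $S\subseteq\R^n$, $\gamma>0$ and $\delta\ge0$, the matrix $A$ satisfies S-REC$(S,\gamma,\delta)$ if $\gamma\|v\|_2\le\|Av\|_2+\delta$ for every $v\in S-S$.
\end{definition}

We only need the case $S=S_{2l,G}$, for which the difference set is
\[
D=S_G-S_G+S_{4l}.
\]

\section{The sampling framework}\label{sec:sampling}

The difference of two arbitrary signals is a difference of two points of $S_{l,G}$ plus a residual $w$, of which we know only the $\ell_1$ norm. The residual may be dense, so S-REC does not apply. Discarding it by the triangle inequality would cost a multiple of $\|w\|_1$, which is too much by a factor of order $\sqrt l$.

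Instead, we sample it. Let $Y$ equal $\|w\|_1\sign(w_i)\,e_i$ with probability $|w_i|/\|w\|_1$, and let $Y=0$ if $w=0$. Let $W$ be the average of $2l$ independent copies of $Y$. Then
\begin{equation}\label{eq:mean}
W\in S_{2l}\qquad\text{and}\qquad \E W=w .
\end{equation}
Now let $A$ be a fixed matrix whose columns have $\ell_2$ norm at most $\beta$. Variances of independent vectors add, so
\begin{equation}\label{eq:var}
\E\|A(W-w)\|_2^2=\frac{\E\|AY\|_2^2-\|Aw\|_2^2}{2l}\le\frac{\beta^2\|w\|_1^2}{2l}.
\end{equation}
Because $W$ is sparse, S-REC applies once $w$ is replaced by $W$. Because $W$ is unbiased, the replacement cannot decrease a norm on average. By \eqref{eq:var}, it moves the measurements by at most $\beta\|w\|_1/\sqrt{2l}$ on average.

\section{Theoretical Analysis}

We state the results here and prove them in Appendix~\ref{app:proofs}. The first lemma puts the three observations above together. It extends S-REC from the model to all pairs of signals, and it makes no assumption on $G$.

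\begin{lemma}\label{lem:transfer}
Suppose that $A$ satisfies S-REC$(S_{2l,G},\gamma,\delta)$ and that its columns have $\ell_2$ norm at most $\beta$. Then for all $x,x'\in\R^n$,
\[
\gamma\|x-x'\|_2\le\|A(x-x')\|_2+\frac{\beta}{\sqrt{2l}}\big(\sigma_{l,G}(x)+\sigma_{l,G}(x')\big)+\delta .
\]
\end{lemma}

The second lemma supplies both hypotheses for a Gaussian matrix.

\begin{lemma}\label{lem:gaussian}
Let $G:B^k(r)\to\R^n$ be $L$-Lipschitz, and let $\alpha\in(0,1)$ and $\delta>0$. Let $A$ be Gaussian with
\begin{equation}\label{eq:m}
m\ge\frac{C}{\alpha^2}\left(k\log\Big(2+\frac{Lr}{\delta}\Big)+l\log\frac{en}{l}\right),
\end{equation}
where $C$ is an absolute constant ($C=1344$ will do). With probability at least $1-e^{-\alpha^2m/64}$, the matrix $A$ satisfies S-REC$(S_{2l,G},1-\alpha,\delta)$ and its columns have $\ell_2$ norm at most $1+\alpha$.
\end{lemma}

Taking $x'$ to be the output of the decoder gives the main theorem.

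\begin{theorem}\label{thm:main}
Under the hypotheses of Lemma~\ref{lem:gaussian}, with probability at least $1-e^{-\alpha^2m/64}$,
\begin{equation}\label{eq:main}
\|x-\Delta(Ax+\epsilon)\|_2\le\frac{2(1+\alpha)}{1-\alpha}\cdot\frac{\sigma_{l,G}(x)}{\sqrt{2l}}+\frac{2\epsilon_{\max}}{1-\alpha}+\frac{\delta}{1-\alpha}
\end{equation}
simultaneously for all $x\in\R^n$ and all $\epsilon$ with $\|\epsilon\|_2\le\epsilon_{\max}$.
\end{theorem}

This contains Theorem~1 of \citet{dhar2018}. The last two terms of \eqref{eq:main} are exactly theirs. In the first term they have $C_0=4/(1-\alpha)$, and our constant is $C_0-2$. Their measurement bound is written with $\log(Lr/\delta)$ and $\log(n/l)$, which agree with the logarithms in \eqref{eq:m} up to constant factors when $Lr\ge2\delta$ and $n\ge2l$. Outside that range we follow the usual convention of keeping the logarithms away from zero. Some such convention is necessary, since otherwise $Lr=\delta$ and $l=n$ would call for no measurements at all.

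Lemma~\ref{lem:transfer} also yields their second theorem, on ReLU networks with unbounded domain.

\begin{theorem}\label{thm:relu}
Let $G:\R^k\to\R^n$ be a ReLU network with $d$ layers of at most $c$ nodes each, and let $\alpha\in(0,1)$. If $A$ is Gaussian with
\[
m\ge\frac{C}{\alpha^2}\left(kd\log(c+1)+l\log\frac{en}{l}\right),
\]
then the conclusion of Theorem~\ref{thm:main} holds with $\delta=0$.
\end{theorem}

\section{Related Work}

The model, the decoder and both theorems are due, up to constants and the form of the measurement bounds, to \citet{dhar2018}. Theirs is the only earlier proof of Theorem~\ref{thm:main} that we know. It adapts the null space theory of \citet{cohen2009} and the block decomposition familiar from \citet{candes2006}. We keep their division into a deterministic lemma and a probabilistic lemma, but the conditions that pass between the two differ. They require S-REC on $S_{1.5l,G}$ and RIP of order $2l$, while we require S-REC on $S_{2l,G}$ and bounded columns. The larger set affects only the constant $C$.

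The random vector of Section~\ref{sec:sampling} comes from Maurey's empirical method \citep{pisier1981}. The results closest to Lemma~\ref{lem:transfer} are the transfer principle of \citet[Lemma 5.1]{oliveira2013}, which strengthens a reduction of \citet{rudelson2013}, and Lemma~2.7 of \citet{lecue2017}. They use the same sampling to extend a lower bound on a quadratic form from sparse vectors to all vectors, and \citet{lecue2017} stress that column norms can replace the upper half of the RIP. Lemma~\ref{lem:transfer} is a shifted version of their argument. It averages norms in place of squared norms, so that the generator terms and the slack $\delta$ pass through unchanged. For generative priors, \citet{daras2021} use Maurey's method for a different purpose, to bound covering numbers of an $\ell_1$ ball of fixed radius in an intermediate layer.

Lemma~\ref{lem:gaussian} rests on standard ideas. The union bound over subspaces follows \citet{baraniuk2008} and \citet{dhar2018}, and the nested nets are those of the chaining argument of \citet{bora2017}. We still use all scales, but by allowing distortion $j\alpha$ at scale $j$ we treat both ideas in one estimate. The count of linear pieces in Theorem~\ref{thm:relu} is the one used by \citet{bora2017} and \citet{dhar2018}.

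For general models, \citet{bourrier2014} and \citet{keriven2018} derive instance optimality from a lower isometry bound. Their modeling error is measured in a metric that depends on $A$, and \citet{bourrier2014} pass to the usual norms through an upper RIP and an atomic norm. Lemma~\ref{lem:transfer} reaches the $\ell_1$ distance directly. Uniform bounds for random matrices on general sets are also available from the matrix deviation inequality \citep{liaw2017}, which rests on the majorizing measure theorem and leaves a Gaussian width to be estimated. We need neither.

\section{Conclusion and Future Work}

The Sparse-Gen guarantee follows from a variance computation, Jensen's inequality, and one union bound over nested nets. Since Lemma~\ref{lem:transfer} asks for an upper bound only on the columns of $A$, it may be useful for heavy-tailed measurements, where the RIP can fail. Establishing S-REC on $S_{2l,G}$ for such matrices is a natural next step.

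\appendix
\section{Proofs of theoretical results}\label{app:proofs}

\subsection{Lemma~\ref{lem:transfer}}

\begin{proof}
Take any $u,u'\in S_{l,G}$ and put $w=(x-u)-(x'-u')$. Sample $W$ from $w$ as in Section~\ref{sec:sampling}, and let $H=u-u'+W$. By \eqref{eq:mean}, $H$ always lies in $D$, and $\E H=x-x'$. Hence
\begin{align*}
\gamma\|x-x'\|_2&\le\gamma\,\E\|H\|_2\le\E\|AH\|_2+\delta&&\text{(Jensen, then S-REC)}\\
&\le\|A(x-x')\|_2+\E\|A(W-w)\|_2+\delta&&\text{(triangle inequality)}\\
&\le\|A(x-x')\|_2+\beta\|w\|_1/\sqrt{2l}+\delta&&\text{(by \eqref{eq:var}).}
\end{align*}
Now use $\|w\|_1\le\|x-u\|_1+\|x'-u'\|_1$ and take the infimum over $u$ and $u'$.
\end{proof}

\subsection{Lemma~\ref{lem:gaussian}}

We use two textbook estimates. The \emph{packing bound} says that a subset of $B^k(r)$ with pairwise distances greater than $\rho$ has at most $(1+2r/\rho)^k$ points. It holds because the balls of radius $\rho/2$ around these points are disjoint and lie in $B^k(r+\rho/2)$. The \emph{chi-squared tail bound} \citep[Section 2.1.3]{wainwright2019} says that for Gaussian $A$, a fixed unit vector $v$ and $s>0$,
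\[
\Pr\big(\big|\|Av\|_2^2-1\big|>s\big)\le2e^{-m\min(s,s^2)/8}.
\]
Together they give the usual estimate for one fixed subspace. We include its standard proof.

\begin{fact}\label{fact:subspace}
Let $A$ be Gaussian, let $V\subseteq\R^n$ be a subspace of dimension at most $q$, and let $t>0$. Except with probability at most $2\cdot9^qe^{-mt^2/32}$, every $v\in V$ satisfies $\big|\|Av\|_2-\|v\|_2\big|\le t\|v\|_2$.
\end{fact}

\begin{proof}
Let $Q(v)=\|Av\|_2^2-\|v\|_2^2$, and let $M$ be the maximum of $|Q|$ on the unit sphere of $V$. This sphere has a $\frac14$-net of at most $9^q$ points. Unit vectors $u,v\in V$ within distance $\frac14$ satisfy $|Q(u)-Q(v)|\le M\|u-v\|_2\|u+v\|_2\le M/2$, so $|Q|\ge M/2$ at some net point. For $a\ge0$, the inequality $|a-1|>t$ implies $|a^2-1|>\max(t,t^2)$. So if the conclusion fails, then $M>\max(t,t^2)$. Apply the chi-squared bound at each net point with $s=\max(t,t^2)/2$, for which $\min(s,s^2)\ge t^2/4$.
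\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gaussian}]
Write $R=Lr/\delta$ and $\Lambda=k\log(2+R)+l\log(en/l)$. Then $\Lambda\ge l\ge1$, and \eqref{eq:m} says that $\alpha^2m/64\ge21\Lambda$.

For $j\ge1$ let $\rho_j=2^{-j-3}\delta$. Choose $N_1\subseteq N_2\subseteq\cdots$ so that $N_j$ is a maximal subset of $S_G$ with pairwise distances greater than $\rho_j$. By maximality, every point of $S_G$ is within $\rho_j$ of $N_j$. The packing bound, applied to preimages under $G$, gives $|N_j|\le(1+2^{j+4}R)^k\le(2+R)^{4jk}$. Put $D_j=N_j-N_j+S_{4l}$, and consider the event
\begin{equation}\label{eq:event}
\big|\|Av\|_2-\|v\|_2\big|\le j\alpha\|v\|_2\qquad\text{for all }j\ge1\text{ and all }v\in D_j .
\end{equation}

\emph{The event is likely.} Each vector of $D_j$ lies in the span of one element of $N_j-N_j$ and four sets of $l$ basis vectors. There are at most $|N_j|^2\binom nl^4\le e^{8j\Lambda}$ such spans, each of dimension at most $5l$. Apply Fact~\ref{fact:subspace} to each of them with $t=j\alpha$. Since $2\cdot9^{5l}\le e^{12\Lambda}$ and $2j^2\ge j+1$, the probability that \eqref{eq:event} fails is at most
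\[
\sum_{j\ge1}e^{20j\Lambda-j^2\alpha^2m/32}\le e^{-\alpha^2m/64}\sum_{j\ge1}e^{-j\Lambda}\le e^{-\alpha^2m/64}.
\]

\emph{The event suffices.} Assume \eqref{eq:event}. Each $e_i$ lies in $D_1$, so $\|Ae_i\|_2\le1+\alpha$. Next let
\[
f(v)=(1-\alpha)\|v\|_2-\|Av\|_2 .
\]
We know that $f\le0$ on $D_1$, and we must show that $f\le\delta$ on $D$.

Take $u-u'+\nu\in D_{j+1}$, with $u,u'\in N_{j+1}$ and $\nu\in S_{4l}$. Moving $u$ and then $u'$ to their nearest points in $N_j$ produces a vector of $D_j$. Each of the two moves is by a vector $b\in N_{j+1}-N_{j+1}\subseteq D_{j+1}$ with $\|b\|_2\le\rho_j$. By \eqref{eq:event}, it changes $f$ by at most
\[
(1-\alpha)\|b\|_2+\|Ab\|_2\le(2+j\alpha)\rho_j\le(j+2)\rho_j .
\]
Thus $\sup_{D_{j+1}}f\le\sup_{D_j}f+2(j+2)\rho_j$. Since $\sum_{j\ge1}2(j+2)\rho_j=\delta$, we get $f\le\delta$ on $\bigcup_jD_j$. This union is dense in $D$ and $f$ is continuous, so $f\le\delta$ on $D$.
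\end{proof}

\subsection{Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Suppose $A$ satisfies the conclusion of Lemma~\ref{lem:gaussian}, which does not involve $x$ or $\epsilon$. Let $x'=\Delta(Ax+\epsilon)$. Both $x$ and $x'$ are feasible in \eqref{eq:decoder}, so $\|A(x-x')\|_2\le2\epsilon_{\max}$, and $\sigma_{l,G}(x')\le\sigma_{l,G}(x)$ by minimality. Lemma~\ref{lem:transfer} with $\gamma=1-\alpha$ and $\beta=1+\alpha$ gives \eqref{eq:main}.
\end{proof}

\subsection{Theorem~\ref{thm:relu}}\label{app:relu}

\begin{proof}
Any $c$ hyperplanes divide $\R^k$ into at most $\sum_{i\le k}\binom ci\le(c+1)^k$ cells \citep[Section 6.1]{matousek2002}. On a polyhedron where the earlier layers are affine, the inputs to the next layer's nodes are at most $c$ affine functions of the latent vector. By induction on the layers, $\R^k$ is therefore covered by at most $(c+1)^{kd}$ closed polyhedra on each of which $G$ is affine.

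Put $\Lambda=kd\log(c+1)+l\log(en/l)$. It follows that $D$ is covered by at most $(c+1)^{2kd}\binom nl^4\le e^{4\Lambda}$ subspaces of dimension at most $2k+1+4l\le2k+5l$. Apply Fact~\ref{fact:subspace} to each with $t=\alpha$. Since $2\cdot9^{2k+5l}\le e^{12\Lambda}$, we have $\big|\|Av\|_2-\|v\|_2\big|\le\alpha\|v\|_2$ on all of $D$, except with probability at most $e^{16\Lambda-\alpha^2m/32}\le e^{-\alpha^2m/64}$. This gives the conclusion of Lemma~\ref{lem:gaussian} with $\delta=0$, and the argument of Appendix~\ref{app:main} applies.
\end{proof}

\subsection{Existence of the decoder}\label{app:exist}

Suppose the feasible set $F$ in \eqref{eq:decoder} is nonempty. It is the sum of a compact set and $\ker A$. The set $S_l$ is a finite union of subspaces, and $S_G$ is compact in Theorem~\ref{thm:main} and a finite union of polyhedra in Theorem~\ref{thm:relu}. In both cases $F-S_{l,G}$ is a finite union of sums of a compact set and a polyhedron, so it is closed. It therefore has an element $x'-u$ of least $\ell_1$ norm, with $x'\in F$ and $u\in S_{l,G}$. This $x'$ attains the minimum in \eqref{eq:decoder}.

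\end{document}
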